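# A short proof of self-concordance for empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Owen showed that $-\log(x)$ becomes self-concordant on the whole real line when it is replaced, to the left of any point $\epsilon>0$, by its quartic Taylor approximation at $\epsilon$. This paper derives that theorem from the inequality $1+3v\le(1+v)^3$. The same step shows that the quartic itself is self-concordant, lowering Owen's constant from $3.92$ to the best possible value $2$.

## 1 Introduction

This paper gives a simpler proof of the main theorem of Owen (2012). Empirical likelihood is usually computed by minimizing a sum of negative logarithms, each continued to the left by a polynomial so that the problem has no constraints. Owen's theorem says that a quartic continuation is self-concordant. The convergence theory of Nesterov and Nemirovskii (1994) for damped Newton iterations is built on that property.

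Owen's proof forms the ratio $|g'''|/(g'')^{3/2}$ for the quartic $g$. It differentiates the ratio, factors the result, and uses the sign of the derivative to locate the maximum on a half line. A second analysis, split into cases, bounds the ratio by $3.92$ on the rest of the line.

The proof here does not maximize anything. After scaling, the second derivative of the quartic is $1+v$, and the square of half its third derivative is $1+3v$, for the same $v$. Self-concordance then reads $1+3v\le(1+v)^3$. This is Bernoulli's inequality, and for $v\ge0$ it follows by dropping two terms from the cube.

Owen's report was published as Owen (2013). Syed (2017) gives an exposition, and the software of Kostyrka (2025) draws on it. Comparisons and theorem numbers below refer to the July 2012 report. I have not been able to check the arguments in the journal version or in Syed's account, and I know of no earlier proof by another method.

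The paper is arranged as follows. Section 2 recalls the optimization problem and defines the Taylor extensions. Section 3 proves the main theorem and compares the proof with the original. Section 4 has two extensions that the main proof does not use: the sharp constant for the quartic, and self-concordance of the extension of every degree $k\ge3$. Section 5 concludes.

## 2 Empirical likelihood optimization

Let $X_1,\dots,X_n\in\mathbb R^d$ be the data, let $\mu$ lie in the relative interior of their convex hull, and put $Z_i=X_i-\mu$. The log empirical likelihood ratio at $\mu$ is the minimum of

$$f(\lambda)=-\sum_{i=1}^n\log(1+\lambda^{\mathsf T}Z_i) \tag{1}$$

over those $\lambda\in\mathbb R^d$ for which every $1+\lambda^{\mathsf T}Z_i$ is positive (Owen, 2001). To remove this restriction on $\lambda$, we extend $-\log$ to all of $\mathbb R$.

Fix $\epsilon>0$ and write $u=1-x/\epsilon$ throughout. Since $-\log x=-\log\epsilon-\log(1-u)$, the Taylor polynomial of degree $k$ for $-\log$ at $\epsilon$ is

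$$T_k(x)=-\log\epsilon+u+\frac{u^2}{2}+\dots+\frac{u^k}{k}. \tag{2}$$

In Owen's notation, $T_k(x)=h_k(x-\epsilon)$. His extension of degree $k$ is

$$L_k(x)=\begin{cases}-\log x, & x\ge\epsilon,\\ T_k(x), & x<\epsilon.\end{cases} \tag{3}$$

The two pieces agree to order $k$ at $\epsilon$, so $L_k$ is $k$ times continuously differentiable on $\mathbb R$.

## 3 Self-concordance

We call $g:\mathbb R\to\mathbb R$ self-concordant when it is convex, is three times differentiable, and satisfies

$$|g'''(x)|\le 2g''(x)^{3/2} \tag{4}$$

at every $x$. A function on $\mathbb R^d$ is self-concordant when its restriction to every line is.

### 3.1 The quartic extension

**Theorem 1** (Owen, 2012, Theorem 1). *For every $\epsilon>0$, the function $L_4$ is self-concordant on $\mathbb R$.*

*Proof.* For $x\ge\epsilon$ we have $L_4''(x)=x^{-2}>0$ and $L_4'''(x)=-2x^{-3}$, so (4) holds with equality. For $x<\epsilon$, both $u$ and $v=2u+3u^2$ are positive, and differentiating (2) gives

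$$T_4''(x)=\epsilon^{-2}(1+v)>0,\qquad T_4'''(x)=-2\epsilon^{-3}(1+3u). \tag{5}$$

Now (4) follows by taking square roots in

$$(1+3u)^2=1+3v\le(1+v)^3.\qquad\square \tag{6}$$

### 3.2 Comparison with the original proof

The split at $\epsilon$ and the rescaling are Owen's, and his variable is $z=-u$. Line (6) replaces his analysis of

$$\rho(z)=\frac{2-6z}{D(z)^{3/2}},\qquad D(z)=1-2z+3z^2.$$

That analysis contains a slip in the 2012 report. There $D(z)$ is rewritten as $(1-z)^2+z^2$, although it equals $(1-z)^2+2z^2$. The slip affects the formula for $\rho'$ and the constant $3.92$. It does not endanger Theorem 1, because the correct derivative $\rho'(z)=12z(3z-2)D(z)^{-5/2}$ is still nonnegative for $z\le0$. The repaired argument still has to compute and factor this derivative and then appeal to monotonicity. None of those steps is needed for (6).

### 3.3 The dual objective

For completeness, here is the standard passage from Theorem 1 to empirical likelihood; see Owen (2012) and Boyd and Vandenberghe (2004, Section 9.6). Take $\epsilon=1/n$ and let

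$$f_4(\lambda)=\sum_{i=1}^nL_4(1+\lambda^{\mathsf T}Z_i),\qquad\lambda\in\mathbb R^d.$$

Along a line, $f_4$ has the form $g(t)=\sum_iL_4(a_i+b_it)$. With $c_i=b_i^2L_4''(a_i+b_it)\ge0$, we have $g''(t)=\sum_ic_i$ and

$$|g'''(t)|\le2\sum_ic_i^{3/2}\le2\Bigl(\sum_ic_i\Bigr)^{3/2}.$$

Hence $f_4$ is self-concordant on $\mathbb R^d$.

Now let $\hat\lambda$ minimize (1). The equation $\hat\lambda^{\mathsf T}\nabla f(\hat\lambda)=0$ says that $\sum_i(1+\hat\lambda^{\mathsf T}Z_i)^{-1}=n$. The terms are positive, so every $1+\hat\lambda^{\mathsf T}Z_i$ is at least $1/n$. Therefore $f_4(\hat\lambda)=f(\hat\lambda)$ and $\nabla f_4(\hat\lambda)=0$, and by convexity $\hat\lambda$ also minimizes $f_4$.

## 4 Two extensions

### 4.1 Quartic log likelihood

The quartic log likelihood of Corcoran (1998) uses $T_4$, with $\epsilon=1$, in place of $-\log$ on the whole line. Theorem 2 of Owen (2012) states that $T_4$ satisfies (4) with $3.92$ in place of $2$, so that a multiple of $T_4$ is self-concordant. Line (6) shows that no multiplier is needed.

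**Theorem 2.** *For every $\epsilon>0$, the polynomial $T_4$ is self-concordant on $\mathbb R$. Equality holds in (4) exactly at $x=\epsilon$ and $x=5\epsilon/3$, so the constant $2$ cannot be lowered.*

*Proof.* For every real $u$, the identity $1+3v=(1+3u)^2$ gives $v\ge-1/3$. Thus $1+v>0$ and

$$(1+v)^3-(1+3v)=v^2(3+v)\ge0,$$

so (5) and (6) hold for all $x$. Equality occurs exactly when $v=0$, that is, when $u=0$ or $u=-2/3$. $\square$

### 4.2 Other degrees

Owen (2012) rejects $L_3$ as nonconvex. However, $T_3''(x)=\epsilon^{-2}(1+2u)$ is negative only for $x>3\epsilon/2$, where $L_3$ does not use the cubic. In fact every degree from three upward works.

The proof uses the fact that a real symmetric matrix $A$ with eigenvalues $\sigma_i$ satisfies

$$\operatorname{tr}(A^3)=\sum_i\sigma_i^3\le\max_i|\sigma_i|\sum_i\sigma_i^2\le\bigl(\operatorname{tr}(A^2)\bigr)^{3/2}. \tag{7}$$

This inequality is familiar from the self-concordance of $-\log\det$. Its use below is a weighted form of the spectral bound on the number of triangles in a graph with a given number of edges; see Rivin (2002).

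**Theorem 3.** *For every $\epsilon>0$ and every integer $k\ge3$, the function $L_k$ is self-concordant on $\mathbb R$.*

*Proof.* Because $k\ge3$, the function $L_k$ has three continuous derivatives, and for $x\ge\epsilon$ they are those of $-\log$. It remains to treat $x<\epsilon$, where $u>0$.

Define a symmetric matrix $A$, indexed by $a,b\in\{0,\dots,k-2\}$, by setting $A_{ab}=u^{(a+b)/2}$ if $a+b\le k-2$ and $A_{ab}=0$ otherwise. There are $j+1$ ordered pairs, and $\binom{j+2}{2}$ ordered triples, of nonnegative integers with sum $j$. Differentiating (2) therefore gives

$$\epsilon^2L_k''(x)=\sum_{j=0}^{k-2}(j+1)u^j=\sum_{a+b\le k-2}u^{a+b}=\operatorname{tr}(A^2)>0$$

and

$$\frac{\epsilon^3}{2}|L_k'''(x)|=\sum_{j=0}^{k-3}\binom{j+2}{2}u^j=\sum_{a+b+c\le k-3}A_{ab}A_{bc}A_{ca}\le\operatorname{tr}(A^3).$$

The last step holds because the entries of $A$ are nonnegative. Inequality (7) now yields (4). $\square$

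## 5 Conclusions

Self-concordance of the quartic extension of $-\log$ reduces, after one substitution, to Bernoulli's inequality for the cube. The inequality stays valid on both sides of the expansion point, so Corcoran's quartic is self-concordant without rescaling. A separate trace argument covers the piecewise extension of each degree $k\ge3$. These results do not say which degree gives the fastest Newton iteration in practice.
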